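# Can Serial Correlation Replace Hierarchy in Local Feature Extraction Algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a local Principal Component Analysis (PCA) algorithm with symmetric lateral connections can use the time structure of its inputs to single out individual principal components. For stationary inputs whose leading components are mutually uncorrelated at lag one, we determine exactly when these components are linearly stable in the symmetric algorithms of Hornik & Kuan. If the feedback coefficient is positive, the key condition is that larger variance goes with larger autocorrelation. For Földiák's network with weak delayed feedback and fast lateral learning, and under an explicit inequality on the input statistics, we prove convergence to the principal components from an arbitrarily large fraction of the normalized initial weights. If the autocorrelations are in reverse order, the outputs become approximately white instead. For serially uncorrelated inputs, we settle nonlinear stability at all but one ratio of the learning rates.

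## 1 Introduction

A network which compresses $d$ inputs into $p$ outputs must find a good subspace, and must decide which unit represents which direction in it. The second task is easy if the wiring ranks the units. If all units are wired alike, something else has to break the tie.

Hornik & Kuan (1990) studied a class of algorithms which combine Oja's rule with anti-hebbian lateral learning. For independent inputs, they concluded that the lateral connections should always be hierarchical. Their class includes real-time versions of the symmetric network of Földiák (1989), in which the response to one pattern has not died out when the next arrives. They treat this remnant as a computational defect. But it also makes learning sensitive to the order of the patterns. Can the remnant do the work of the hierarchy?

We show that it can, with no change in the learning rules. Provided that the leading principal components are mutually uncorrelated at lag one, we obtain an exact criterion for linear stability throughout the class. In the simplest real-time network, the stronger components must be the slower ones. This order arises by itself when patterns persist for a while and are observed in isotropic noise. For weak delayed feedback and fast lateral learning, we go on to a global result. It requires an inequality on the input statistics, which the noisy patterns always satisfy. Conversely, with serially uncorrelated inputs and $p\ge3$, no algorithm in the class makes the principal components asymptotically stable, except possibly at one ratio of the learning rates.

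Earlier ways of obtaining individual components change the network or the rule. Leen (1991) derived stability conditions for modified anti-hebbian rules, and Pehlevan & Chklovskii (2015) strengthen the lateral updates. Minden, Pehlevan & Chklovskii (2018) give the units different fixed weights, and Möller (2020) uses symmetric but nonlocal rules. The global results of Centorrino, Bullo & Russo (2025) and Lipshutz & Lipshutz (2026) concern the principal subspace, in similarity matching networks whose activity has settled.

Using time structure to select directions is an old idea (Földiák, 1991; Molgedey & Schuster, 1994; see also Lipshutz et al., 2020). In that work it is built into the learning rule or the objective. Here the synapses see only simultaneous activities.

Section 2 defines the algorithms, and section 3 links them to an ordinary differential equation (ODE). Section 4 states the results and section 5 their limitations. The proofs are in the appendix.

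## 2 Symmetric Algorithms in Real Time

Let $2\le p<d$. The feedforward matrix $A$ is $p\times d$, and the lateral matrix $W$ is symmetric $p\times p$ with zero diagonal. A prime denotes transpose, and "diag" and "offdiag" retain the diagonal and the off-diagonal entries. Starting from $y_0=0$, the algorithms are
$$y_n=P(W_{n-1})y_{n-1}+Q(W_{n-1})A_{n-1}x_n,$$
$$\Delta A_n=\gamma_n\big(y_nx_n'-\operatorname{diag}(y_ny_n')A_{n-1}\big),\qquad \Delta W_n=-\kappa\gamma_n\operatorname{offdiag}(y_ny_n'). \tag{1}$$
Here $\kappa>0$ is the ratio of the learning rates, and $P,Q$ are real polynomials or rational functions with
$$P(W)=\sigma W+\cdots,\qquad Q(W)=I+\tau W+\cdots.$$

Földiák's *settled network* has $P=0$ and $Q=(I-W)^{-1}$. The *$k$-cycle network* iterates $y\mapsto Wy+Ax_n$ only $k$ times, so that $P=W^k$ and $Q=I+\dots+W^{k-1}$. We also consider the *mixed network*
$$y_n=(1-\sigma)(I-W)^{-1}Ax_n+\sigma(Wy_{n-1}+Ax_n), \tag{2}$$
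which is the settled network for $\sigma=0$ and the one-cycle network for $\sigma=1$.

## 3 The Associated ODE

We assume the following throughout.

**[A 1]** *The sequence $\{x_n\}$ is bounded, centered, stationary and ergodic.*

Write $\Gamma_m=\mathbf E\,x_{n-m}x_n'$ and $\Sigma=\Gamma_0$.

**[A 2]** *The eigenvalues of $\Sigma$ satisfy $\lambda_1>\dots>\lambda_d>0$.*

Let $u_i$ be corresponding unit eigenvectors. Put $U=[u_1,\dots,u_p]$, $U_\perp=[u_{p+1},\dots,u_d]$, and let $\Lambda,\Lambda_\perp$ be the matching diagonal eigenvalue matrices.

Let $\Theta$ be the open set of weights $\theta=(A,W)$ for which $P(W)$ and $Q(W)$ are defined and $\|P(W)\|<1$. For fixed $\theta\in\Theta$, the stationary output is $y_n(\theta)=\sum_{m\ge0}P^mQAx_{n-m}$. Its moments $Y=\mathbf E\,y_n(\theta)x_n'$ and $R=\mathbf E\,y_n(\theta)y_n(\theta)'$ are
$$Y=\sum_{m\ge0}P^mQA\Gamma_m,\qquad R=\sum_{m,l\ge0}P^mQA\Gamma_{m-l}A'QP^l. \tag{3}$$
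With $D=\operatorname{diag}(R)$, averaging (1) gives
$$\dot A=Y-DA,\qquad \dot W=-\kappa\operatorname{offdiag}(R). \tag{4}$$

The points $(\Pi U',0)$, with $\Pi$ a signed permutation matrix, are equilibria of (4). We call them the *PCA equilibria*. By symmetry, they all have the same stability properties.

The following version of the ODE method (cf. Kushner & Clark, 1978) needs no projection device.

**Theorem 1.** *Let $\gamma_n=\gamma/(n+n_0)$ with $\gamma>0$. Let $\theta^*$ be an asymptotically stable equilibrium of (4), and $K$ a compact subset of its domain of attraction. With probability one, for all sufficiently large $n_0$ and all $\theta_0\in K$, the iterates (1) converge to $\theta^*$.*

## 4 Results

Our first results use one further assumption.

**[A 3]** *$U'\Gamma_1U$ is diagonal.*

Write this matrix as $\Phi\Lambda$, where $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_p)$. Thus $\phi_i$ is the lag-one autocorrelation of the $i$-th principal component. For $i<j\le p$, put
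$$\beta_{ij}=\lambda_i\lambda_j\frac{\phi_i-\phi_j}{\lambda_i-\lambda_j}.$$
Two input models will serve as illustrations.

*Noisy persistent patterns.* At each step, keep the current pattern with probability $\rho\in(0,1)$, and otherwise draw a new one from any bounded centered distribution. Observe it in bounded, centered, i.i.d. noise with covariance $\nu I$, independent of the patterns. Then $\Gamma_1=\rho(\Sigma-\nu I)$, so [A 3] holds and $\beta_{ij}=\rho\nu>0$.

*Relaxation process.* Let $x_n=(I-\nu\Sigma^{-1})^{1/2}x_{n-1}+e_n$, where $0<\nu<\lambda_d$ and the $e_n$ are bounded, centered and i.i.d. with covariance $\nu I$. Then [A 3] holds, $\phi_i=(1-\nu/\lambda_i)^{1/2}$, and $\beta_{ij}=\nu/(\phi_i+\phi_j)>0$.

**Theorem 2.** *Assume [A 3], and let $\tau_i=\tau+\sigma\phi_i$. All eigenvalues of the linearization of (4) at a PCA equilibrium have negative real parts if and only if, for all $i<j\le p$,*
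$$\sigma(\phi_i-\phi_j)>0,\qquad \tau_i\lambda_i+\tau_j\lambda_j>0,\qquad
\kappa>\frac{(\lambda_i-\lambda_j)(\tau_i\lambda_i^2-\tau_j\lambda_j^2)}{(\tau_i\lambda_i+\tau_j\lambda_j)(\tau_i\lambda_i^2+\tau_j\lambda_j^2)}.$$
*If $\sigma(\phi_i-\phi_j)<0$ for some such pair, the equilibrium is unstable for every $\kappa$. If $\sigma(\phi_i-\phi_j)=0$ for some such pair, zero is an eigenvalue.*

When $\tau_i>\tau_j\ge0$, the bound on $\kappa$ is less than $1/\tau_i$. This gives the following.

**Corollary.** *Assume [A 3] and $\phi_1>\dots>\phi_p\ge0$. The PCA equilibria are exponentially stable for the one-cycle network if $\kappa\ge1/\phi_{p-1}$, and for the network $P=W$, $Q=I+W$ if $\kappa\ge1$.*

In the first input model, persistence and noise are both needed: without either one, all $\phi_i$ are equal.

We turn to global behavior. The settled network has a whole manifold of equilibria representing the principal subspace. Delayed feedback causes a drift along this manifold. For the mixed network and noisy persistent patterns, the drift turns out to be, to first order, a gradient flow of $\log\det(I-W)$. The next assumption ensures that this function remains monotone when the $\beta_{ij}$ differ.

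**[A 4]** *The $\beta_{ij}$ are nonzero and of one sign, and*
$$\Big(\frac{\lambda_1}{\lambda_p}-1\Big)\Big(\sqrt{\frac{\max|\beta_{ij}|}{\min|\beta_{ij}|}}-1\Big)<2.$$

This holds for noisy persistent patterns with any spectrum, and for the relaxation process with small $\nu$. For $p=2$ it only says that $\phi_1\ne\phi_2$.

Let $\mathcal A$ be the set of $p\times d$ matrices with unit length rows, a product of spheres, and let $\bar\lambda=(\lambda_1+\dots+\lambda_p)/p$.

**Theorem 3.** *Consider the mixed network under [A 3] and [A 4]. There is an open set $\mathcal G\subset\mathcal A$ of full measure with the following property. For every compact $K\subset\mathcal G$ and every $\epsilon>0$, there are $\sigma_0,\kappa_0>0$ such that, if $0<|\sigma|<\sigma_0$ and $\kappa>\kappa_0$, each solution of (4) with $A(0)\in K$ and $W(0)=0$ exists for all $t\ge0$. Moreover:*

*(a) If $\sigma\beta_{12}>0$, it converges to an exponentially stable PCA equilibrium.*

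*(b) If $\sigma\beta_{12}<0$, then $\|AU_\perp\|<\epsilon$ and $\|R-\bar\lambda I\|<\epsilon$ for all large $t$.*

Thus, for $\sigma>0$, the same network produces principal components if the strong components are the slow ones, and a balanced code if they are the fast ones. In case (a), theorem 1 shows that the on-line algorithm converges too, with probability tending to one as $n_0\to\infty$.

With two units, no settled term is needed.

**Theorem 4.** *Consider the one-cycle network with $p=2$, driven by the relaxation process with fixed $\Sigma$. There is an open set $\mathcal G\subset\mathcal A$ of full measure such that, for every compact $K\subset\mathcal G$, all sufficiently small $\nu$ and all sufficiently large $\kappa$, each solution of (4) starting in $K\times\{0\}$ converges to an exponentially stable PCA equilibrium.*

Finally, suppose that the inputs are serially uncorrelated. The linearization is then singular, and stability may depend on terms of high order. Put
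$$\kappa_*=\frac{(\lambda_1-\lambda_p)^2}{\lambda_1^2+\lambda_p^2}<1.$$
Let $P_e,P_o,Q_e,Q_o$ be the even and odd parts of the scalar functions $P,Q$, and let
$$\chi=P_o\,(P_eQ_e-P_oQ_o).$$

**Theorem 5.** *Let $\Gamma_m=0$ for $m\ne0$. If $\kappa\tau<\kappa_*$, the PCA equilibria are unstable. If $\kappa\tau>\kappa_*$, the following hold.*

*(a) If $P\equiv0$, they are stable but not asymptotically stable.*

*(b) If $P\not\equiv0$ and $p\ge3$, they are unstable.*

*(c) If $p=2$, they are asymptotically stable when the first nonzero Taylor coefficient of $\chi$ at zero is negative, and unstable when it is positive. When $\chi\equiv0$, they are stable but not asymptotically stable.*

For the $k$-cycle network with $\kappa=1$, this gives instability whenever $p\ge3$ or $k=1$. For $p=2$, even $k$ gives neutral stability. Odd $k\ge3$ gives $\chi(\omega)=-\omega^{2k+1}+\cdots$, and hence asymptotic stability.

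## 5 Remarks and Problems

Theorem 5 corrects theorem 5 of Hornik & Kuan (1990); we refer to the working paper version. Their linearization of $R$ contains a term proportional to $\sigma$. For independent inputs no such term occurs, because $R$ is then even in $P$. Their claim that $\sigma>0$ forces instability fails for $p=2$, $P=W$, $Q=I+W$, where $\chi(\omega)=-\omega^3$. Their conclusion about real-time networks fails for two units and odd $k\ge3$. For three or more units it is true, in the stronger form of instability.

Our results do not say that symmetric networks are as fast as hierarchical ones. The drift in theorem 3 has speed of order $|\sigma|$, and we have no explicit values for $\sigma_0$ and $\kappa_0$. The instability statements and theorem 3(b) concern the ODE only.

We do not know whether the inequality in [A 4] can be dropped, or whether theorem 4 extends to $p\ge3$. The case $\kappa\tau=\kappa_*$ of theorem 5 is also left open.

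## Appendix: Mathematical Proofs

We use the Frobenius inner product and write $\operatorname{sk}X=X-X'$. The letters $c,C$ denote positive constants.

**Proof of theorem 1.** Let $B$ be a closed ball about $\theta^*$ inside its domain of attraction. Let $K_1\subset\Theta$ be a compact neighborhood of the closure of the forward orbits of $K\cup B$. The estimates below hold until the iterates first leave $K_1$.

On $K_1$ we have $\|P\|\le q<1$. Hence the outputs are bounded, $|\theta_n-\theta_{n-1}|\le C\gamma_n$, and $y_n(\theta)$ is Lipschitz in $\theta$, uniformly in $n$. The errors $\eta_n=|y_n-y_n(\theta_{n-1})|$ satisfy $\eta_n\le q\eta_{n-1}+C\gamma_{n-1}$. Therefore $\eta_n\le C(q^n+\gamma_n)$, uniformly in $n_0$.

Let $\psi_n(\theta)$ be the update direction computed from $y_n(\theta)$, minus its mean, and let $S_n=\psi_1+\dots+\psi_n$. By the ergodic theorem and equicontinuity, $\sup_{K_1}|S_n|=o(n)$ almost surely. Since $\gamma_n-\gamma_{n+1}=\gamma_n\gamma_{n+1}/\gamma$, summation by parts gives
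$$\Big|\sum_{m<n\le l}\gamma_n\psi_n(\theta)\Big|\le(2+L/\gamma)\sup_{n\ge m}\gamma_n|S_n(\theta)|\quad\text{if }\sum_{m<n\le l}\gamma_n\le L.$$
The right side tends to zero uniformly on $K_1$ as $m+n_0\to\infty$.

Now freeze $\theta$ on short subintervals and apply Gronwall's inequality. If $\theta_m\in K\cup B$, the iterates follow the solution through $\theta_m$ for a time $L$, with an error tending to zero as $m+n_0\to\infty$.

Choose $L$ so that at all times beyond $L/2$, the flow maps $K\cup B$ into the concentric ball of half the radius. For large $n_0$, the iterates then return to $B$ after each time interval and never leave $K_1$. Since the error vanishes as $m\to\infty$ for every $L$, they converge to $\theta^*$. ∎

**Proof of theorem 2.** With $G=\tau\Sigma+\sigma\Gamma_1$, equation (3) gives
$$Y=A\Sigma+WAG+O(|W|^2),\qquad R=A\Sigma A'+WAGA'+AG'A'W+O(|W|^2).$$
Put $A=(I+E)U'+E_\perp U_\perp'$, and let $W$ have entries $\omega_{ij}$. To first order,
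$$\dot E_\perp=E_\perp\Lambda_\perp-\Lambda E_\perp+WU'GU_\perp,\qquad \dot E_{ii}=-2\lambda_iE_{ii}.$$
These variables enter no other linearized equation, and they contribute negative eigenvalues.

We have $U'GU=\operatorname{diag}(\tau_i\lambda_i)$. Fix $i<j$, and put $\delta=\lambda_i-\lambda_j$ and $s_k=\tau_i\lambda_i^k+\tau_j\lambda_j^k$. The triple $(E_{ij},\omega_{ij},E_{ji})$ evolves with the matrix
$$\begin{bmatrix}-\delta&\tau_j\lambda_j&0\\-\kappa\lambda_j&-\kappa s_1&-\kappa\lambda_i\\0&\tau_i\lambda_i&\delta\end{bmatrix}. \tag{5}$$
Its characteristic polynomial is $z^3+a_2z^2+a_1z+a_0$, where
$$a_2=\kappa s_1,\qquad a_1=\kappa s_2-\delta^2,\qquad a_0=\kappa\lambda_i\lambda_j\delta(\tau_i-\tau_j).$$
By the Routh–Hurwitz criterion, all roots have negative real parts if and only if $a_0$, $a_2$ and
$$a_2a_1-a_0=\kappa\big[\kappa s_1s_2-\delta(\tau_i\lambda_i^2-\tau_j\lambda_j^2)\big]$$
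are positive. If $a_0,a_2>0$, then $\tau_i>0$ and $s_2>\lambda_js_1>0$, so we obtain the stated conditions. If $a_0<0$ there is a positive root, and if $a_0=0$ a zero root. ∎

**A balance identity.** The remaining proofs all use the following observation.

**Lemma 1.** *Let $M$ be any symmetric matrix and $Z=YA'-RM$. Along solutions of (4) with $D>0$,*
$$\operatorname{sk}\big[D^{-1}(\dot AA'+\kappa^{-1}\dot WM)\big]=\operatorname{sk}\big[D^{-1}Z\big]. \tag{6}$$

*Proof.* Since $\kappa^{-1}\dot W=D-R$, we have $\dot AA'+\kappa^{-1}\dot WM=Z+D(M-AA')$. The matrix $M-AA'$ is symmetric. ∎

We also use three standard results.

**(L)** Let $H$ be analytic. Suppose that along a solution $\dot H\ge c|\nabla H|^2$, and that the speed is at most $C|\nabla H|$. If the solution has a limit point in the domain of $H$, it converges to that point, which is critical. This is Łojasiewicz's theorem; see Absil, Mahony & Andrews (2005).

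**(S)** For a smooth flow, the solutions converging to equilibria with an eigenvalue of positive real part start in a null set. This follows from the center-stable manifold theorem (Shub, 1987, theorem III.7) and a countable covering.

**(F)** Let a vector field depend smoothly on parameters. Suppose that, when they vanish, it has a manifold of equilibria whose transversal eigenvalues have negative real parts. For small parameters, any compact part of this manifold continues to a locally invariant manifold, containing all nearby equilibria. A fixed neighborhood is foliated by stable fibers. Manifold and fibers are $C^r$ jointly in the point and the parameters, for any prescribed finite $r$ if the field is smooth enough. A solution approaches the solution through the base point of its fiber exponentially fast, as long as the latter stays in the neighborhood (Fenichel, 1979, theorem 9.1).

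**The settled network.** Put $M=I-W$, and let $A$ have full rank. For fixed $A$, the lateral equation of the settled network is gradient descent of $\operatorname{tr}(M^{-1}A\Sigma A')$ on the positive definite matrices with unit diagonal. This function has a positive definite Hessian and tends to infinity at the boundary. It therefore has a unique minimizer $M(A)$, which is analytic in $A$, globally attracting and exponentially stable. Call the minimum $f(A)$.

At $M=M(A)$, put $F=M^{-1}A$. Then $F\Sigma F'=D$ is diagonal, and the feedforward equation becomes
$$\dot A=X(A):=F\Sigma-DA,\qquad\text{where}\quad XA'=D(M-AA'). \tag{7}$$
The rows of $A$ satisfy $\frac{d}{dt}|a_i|^2=2D_i(1-|a_i|^2)$, so $\mathcal A$ is invariant. On $\mathcal A$, the field $X$ is the gradient of $f/2$. It is bounded there, because $\lambda_d|F|^2\le\operatorname{tr}D=f\le p\lambda_1$.

For $T$ in the orthogonal group $\mathrm O(p)$, define
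$$N=T\Lambda T',\qquad D=\operatorname{diag}(N),\qquad A(T)=D^{-1/2}T\Lambda^{1/2}U'. \tag{8}$$
These matrices $A(T)$ form an embedded copy $\mathcal M\subset\mathcal A$ of $\mathrm O(p)$. They are equilibria of (7), with
$$M=AA'=D^{-1/2}ND^{-1/2},\qquad F=D^{1/2}T\Lambda^{-1/2}U'.$$

**Lemma 2.** *All eigenvalues of (7) transversal to $\mathcal M$ are negative. The domain of attraction $\mathcal B$ of $\mathcal M$ in $\mathcal A$ is open and of full measure, and the limit map $\pi:\mathcal B\to\mathrm O(p)$ is a $C^1$ submersion.*

*Proof. Full rank equilibria.* At such an equilibrium, (7) gives $M=AA'$ and $A\Sigma=MDA$. The row space is thus spanned by $p$ eigenvectors of $\Sigma$, whose eigenvalues are those of $MD$.

Suppose that some $u_j$ with $j\le p$ is missing. A perturbation $zu_j'$ leaves $A\Sigma A'$ unchanged to first order, so $\dot z=(\lambda_jM^{-1}-D)z$. This symmetric matrix is congruent to $\lambda_jI-M^{1/2}DM^{1/2}$, and hence has a positive eigenvalue.

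Otherwise $A=A_0U'$ with $A_0'DA_0=\Lambda$. Then $T=D^{1/2}A_0\Lambda^{-1/2}$ is orthogonal and $A\in\mathcal M$.

*Transversal eigenvalues.* The row lengths contribute the eigenvalues $-2D_i$. On $\mathcal A$ we have
$$f\le\operatorname{tr}\big((AA')^{-1}A\Sigma A'\big)\le p\bar\lambda,$$
with equality on $\mathcal M$. So the linearization within $\mathcal A$ is symmetric and negative semidefinite.

Let $E$ be in its kernel, and let $\partial$ denote differentiation along $E$. By (7), $\partial M=\partial(AA')$, and hence $\partial(A\Sigma-AA'DA)=0$. Multiplying by $U_\perp$ gives $EU_\perp\Lambda_\perp=MD\,EU_\perp$. The spectra of $\Lambda_\perp$ and $MD$ are disjoint, so $EU_\perp=0$. Multiplying by $U$ gives $\partial(A_0'DA_0)=0$. Thus $D^{1/2}A_0\Lambda^{-1/2}$ varies tangentially to $\mathrm O(p)$, and $E$ is tangent to $\mathcal M$.

By (F), $\mathcal B$ is open and $\pi$ is a submersion near $\mathcal M$. Composing with the flow extends this to all of $\mathcal B$.

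*A bound on the divergence.* Let $\tilde F\Sigma\tilde F'$ be diagonal. Expanding $\operatorname{tr}\big(M^{-1}(A-M\tilde F)\Sigma(A-M\tilde F)'\big)\ge0$ gives
$$f(A)\ge2\operatorname{tr}(A\Sigma\tilde F')-\operatorname{tr}(\tilde F\Sigma\tilde F'),$$
with equality at $\tilde F=F$. Hence $f$ is the restriction of a convex function, and its Euclidean Hessian is positive semidefinite.

Take unit vectors $v,z$ with $Av=0$, so that $zv'$ is tangent to $\mathcal A$. Write $v=v_0+v_1$, with $v_1$ in the row space and $A\Sigma v_0=0$; then $|v_0|\ge1$. Replacing $A+tzv_1'$ by $A+tzv'$ adds $t^2(v_0'\Sigma v_0)zz'$ to $A\Sigma A'$. The second derivative of $f/2$ along $zv'$ is therefore at least $\lambda_d\,z'M^{-1}z$. The curvature of the spheres contributes $-(d-1)f$ to the divergence on $\mathcal A$, so
$$\operatorname{div}X\ge\frac{\lambda_d}{\lambda_{\min}(M)}-dp\lambda_1. \tag{9}$$

*Loss of rank in finite time.* Since $d-p+1\ge2$, the matrices in $\mathcal A$ with least singular value $O(r)$ have volume $O(r^2)$. Indeed, one of their rows lies within $O(r)$ of the span of the others. Solutions which lose rank during $(jr,(j+1)r]$ lie in this set at time $jr$, because $X$ is bounded. By (9), the Jacobian of the flow is bounded below on any interval $[0,L]$. Summing over $j\le L/r$, the initial points which lose rank by time $L$ have volume $O(r)$ for every $r$. They form a null set.

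*Loss of rank in infinite time.* Suppose that $\det AA'\to0$ along a solution. We claim that for each $\eta>0$, at late times, $|X|$ is bounded away from zero whenever $\lambda_{\min}(M)\ge\eta$.

If not, pass to a limit. We obtain a rank deficient $A\in\mathcal A$, a nonsingular $M$, and a diagonal $D=M^{-1}A\Sigma A'M^{-1}$ with $D(M-AA')=0$. The set $\mathcal I=\{i:D_i>0\}$ has $\operatorname{rank}A$ elements. The matrices $M$ and $AA'$ agree on the diagonal and in all rows and columns indexed by $\mathcal I$. For $k\notin\mathcal I$, they therefore have the same principal submatrix on $\mathcal I\cup\{k\}$. That of $M$ is nonsingular and that of $AA'$ is singular, a contradiction.

As $\int|X|^2dt<\infty$, the solution spends only a finite time in $\{\lambda_{\min}(M)\ge\eta\}$. By (9) with $\eta$ small, its Jacobian tends to infinity. The flow is injective and $\mathcal A$ has finite volume, so by Fatou's lemma such solutions start in a null set.

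Every other solution has a full rank limit point, and converges by (L). By (S), almost every limit is in $\mathcal M$. ∎

**Proof of theorem 3.** *Step 1: reduction to $\mathrm O(p)$.* Put $\varepsilon=1/\kappa$, and let $K\subset\mathcal B$ be compact. The forward orbits of $K$ under (7), together with $\mathcal M$, form a compact set of full rank matrices.

Over a neighborhood of this set, apply (F) to (4) in the fast time $\kappa t$. We obtain an attracting graph $W=W(A,\sigma,\varepsilon)$. In the original time, the field on this graph is a $C^r$ perturbation of (7).

By lemma 2, we may apply (F) again, now at $\mathcal M$. This gives an attracting invariant copy of $\mathrm O(p)$, which we parametrize as a graph over $\mathcal M$. For $\sigma=0$, the points $(A,I-AA')$ with $A\in\mathcal M$ are equilibria for every $\varepsilon$. The field on the copy therefore vanishes at $\sigma=0$, and has the form
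$$\dot T=\sigma\,T\,V(T,\sigma,\varepsilon), \tag{10}$$
with $V$ skew-symmetric and jointly $C^1$.

Consider a solution starting at $(A,0)$, with $A\in K$. After a bounded interval of fast time it enters the first foliated neighborhood, while its feedforward part moves by $O(\varepsilon)$. Its base point then follows (7) closely for any fixed time, and so enters the second foliated neighborhood near $\pi(A)$. The solution thus exists forever and is asymptotic to a solution of (10). The latter passes arbitrarily close to $\pi(A)$ if $\sigma$ and $\varepsilon$ are small, uniformly over $K$.

*Step 2: the drift.* We compute $V_0=V(T,0,0)$. With $M=I-W$ and $F=M^{-1}A$, equation (2) reads
$$My_n-Ax_n=\sigma MW(y_{n-1}-Fx_n).$$
Consequently
$$Z=\mathbf E\,y_n(Ax_n-My_n)'=\sigma F(\Sigma-\Gamma_1')F'WM+O(\sigma^2).$$
Put $S=T'D^{-1}T$. By (8) and [A 3], as $(\sigma,\varepsilon)\to0$,
$$\sigma^{-1}D^{-1}Z\to D^{-1/2}T(I-\Phi)(\Lambda-\Lambda S\Lambda)T'D^{-1/2}.$$

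For skew-symmetric $\tilde V$, let $\partial_{\tilde V}$ denote differentiation along $T\tilde V$. Divide (6) by $\sigma$, pass to the limit, and take the inner product with the skew-symmetric matrix $D^{1/2}T\tilde VT'D^{1/2}$. The term containing $\dot W$ disappears, since $\dot W=O(\sigma)$. After cancelling a factor 2, the left side is
$$\big\langle D^{-1/2}T\tilde V\Lambda^{1/2}U',\ \partial_{V_0}A\big\rangle.$$
The first argument differs from $\partial_{\tilde V}A$ by a diagonal matrix times $A$. Each row of $\partial_{V_0}A$ is perpendicular to the corresponding row of $A$, so this difference does not contribute. Hence
$$\langle\partial_{\tilde V}A,\partial_{V_0}A\rangle=\langle\tilde V,\Phi\Lambda S\Lambda\rangle=\sum_{i<j}\tilde V_{ij}S_{ij}\lambda_i\lambda_j(\phi_i-\phi_j). \tag{11}$$

Now define
$$h(T)=\tfrac12\log\det M=\tfrac12\log\det\Lambda-\tfrac12\sum_i\log D_i.$$
Then $\partial_{\tilde V}h=\sum_{i<j}\tilde V_{ij}\xi_{ij}$, where $\xi_{ij}=S_{ij}(\lambda_i-\lambda_j)$. Use the entries above the diagonal as coordinates. Let $g$ be the matrix of the bilinear form on the left of (11), and $\beta$ the diagonal matrix with entries $\beta_{ij}$. Then (11) says
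$$V_0=g^{-1}\beta\xi. \tag{12}$$

*Step 3: monotonicity.* Put $r=\lambda_1/\lambda_p$, and let $s$ be the square root in [A 4]. Let $t_i'$ and $v_i'$ be the rows of $T$ and $T\tilde V$, so that $v_i\perp t_i$. The $i$-th row of $\partial_{\tilde V}A$ has squared length
$$\min_{b\in\mathbb R}\big|\Lambda^{1/2}(v_i-bt_i)\big|^2/D_i,$$
which lies between $|v_i|^2/r$ and $r|v_i|^2$. Thus $g$ has condition number at most $r^2$.

By Kantorovich's inequality, the angle between $\xi$ and $g^{-1}\xi$ has tangent at most $(r-1/r)/2$. Likewise, the angle between $\xi$ and $|\beta|\xi$ has tangent at most $(s-1/s)/2$. The product of these bounds is less than one exactly when $(r-1)(s-1)<2$. Under [A 4], the two angles therefore sum to less than $\pi/2$, and
$$\xi'g^{-1}|\beta|\xi\ge c|\xi|^2.$$
(For this kind of criterion, cf. Strang, 1962.)

Let $H=h$ in case (a) and $H=-h$ in case (b). After rescaling time by $|\sigma|$, the field (10) converges in $C^1$ to a field $B\nabla H$ with $B+B'$ positive definite. By (L), each solution of this *limit flow* converges to a critical point.

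At a critical point with Hessian $\mathcal H$, put $q(x)=x'\mathcal Hx$. Along the linearized flow, $\dot q\ge c|\mathcal Hx|^2$. If $\mathcal H$ is negative definite, the point is therefore a hyperbolic sink. If $\mathcal H$ has a positive eigenvalue, then $\dot q\ge c'q$ with $c'>0$. Positive values of $q$ then grow exponentially, so there is an eigenvalue with positive real part.

*Step 4: critical points.* We use plane rotations, as in the study of isospectral gradient flows (Chu & Driessel, 1990; Möller, 2020). We have $\xi=0$ if and only if $S$ commutes with $\Lambda$, that is, if and only if $D$ commutes with $N$.

In case (a), suppose that $N_{ij}\ne0$ for some $i\ne j$. Then $D_i=D_j$. Rotating rows $i$ and $j$ of $T$ through an angle $t$ changes these two entries to $D_i\pm N_{ij}\sin2t$. So $h$ has a positive second derivative along the rotation.

The remaining critical points have diagonal $N$. They are the signed permutations, which correspond to the PCA equilibria. They are nondegenerate maxima, because
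$$h(e^{\tilde V})=-\sum_{i<j}\frac{(\lambda_i-\lambda_j)^2}{2\lambda_i\lambda_j}\tilde V_{ij}^2+O(|\tilde V|^3).$$
By (S), their domains of attraction form an open set $\mathcal O$ of full measure.

In case (b), suppose that $D$ has two distinct entries $D_+>D_-$. The matrix $N$ is block diagonal according to the values of $D$. The two corresponding blocks contain unit eigenvectors $a,b$, with eigenvalues $\lambda_a\ge D_+>D_-\ge\lambda_b$. Rotation in their plane changes $N$ by
$$(\lambda_a-\lambda_b)\big[\sin t\cos t\,(ab'+ba')+\sin^2t\,(bb'-aa')\big].$$
Since $ab'$ has zero diagonal, $\sum\log D_i$ changes by
$$t^2(\lambda_a-\lambda_b)(1/D_--1/D_+)+O(t^3).$$
So $H$ has a positive second derivative along the rotation.

The remaining critical points have $D=\bar\lambda I$, and they are exactly the global maxima of $H$. An analytic function on a compact manifold has finitely many critical values. Hence for small $\eta>0$, the set $\{H\ge\max H-\eta\}$ contains no other critical point, and the limit flow enters it transversally. By (S), the points attracted to the maxima again form an open set $\mathcal O$ of full measure.

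*Step 5: conclusion.* Let $\mathcal G$ be the preimage under $\pi$ of the intersection of the two sets $\mathcal O$. By lemma 2, it is open and of full measure. For compact $K\subset\mathcal G$, the set $\pi(K)$ has a compact neighborhood in $\mathcal O$.

In case (a), hyperbolic sinks, and compact subsets of their domains of attraction, persist under $C^1$-small perturbations. The PCA equilibria are equilibria for all parameter values, so they are the perturbed sinks. They are sinks of the full system too, since both invariant manifolds attract. Step 1 now gives (a).

In case (b), the solutions of (10) from this neighborhood enter $\{H\ge\max H-\eta\}$ and stay there, once $\sigma$ and $\varepsilon$ are small. On $\mathcal M$ we have $R=D$ and $AU_\perp=0$. Taking first $\eta$ and then $\sigma,\varepsilon$ small gives (b). ∎

**Proof of theorem 4.** For $p=2$, the condition $M=I-W>0$ is equivalent to $\|W\|<1$. We have
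$$\Gamma_m=\Sigma(I-\nu\Sigma^{-1})^{|m|/2}=\Sigma-\tfrac12\nu|m|I+O(\nu^2).$$
The series (3) are analytic in $\nu$ near zero, locally uniformly on $\|W\|<1$. At $\nu=0$ they give the settled network. Step 1 above therefore applies, with $\nu$ in place of $\sigma$.

On $\mathcal M$, where $AA'=M$,
$$\partial_\nu Z\big|_{\nu=0}=-\tfrac12\sum_mmW^mM+\tfrac12\sum_{m,l}|m-l|W^{m+l}M^2=\tfrac12W(I+W)^{-1}=\frac{W-\omega^2I}{2(1-\omega^2)},$$
where $\omega=\omega_{12}$. In the inner product of step 2, diagonal matrices contribute nothing, while $D^{-1}W$ contributes $\langle\tilde V,I-S\Lambda\rangle=\partial_{\tilde V}h$. Thus (12) is replaced by
$$V_0=\frac{g^{-1}\xi}{2(1-\omega^2)}.$$
This is a positive multiple of the gradient of $h$, and the remaining steps apply as in case (a). ∎

**Proof of theorem 5.** Now $\tau_i=\tau$, and (5) has the characteristic polynomial
$$z\big(z^2+\kappa\tau(\lambda_i+\lambda_j)z+b_{ij}\big),\qquad b_{ij}=\kappa\tau(\lambda_i^2+\lambda_j^2)-(\lambda_i-\lambda_j)^2.$$
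If $\kappa\tau<\kappa_*$, then $b_{1p}<0$ and there is a positive root.

Let $\kappa\tau>\kappa_*$. Then all $b_{ij}>0$, and all nonzero eigenvalues have negative real parts. The center subspace is given by $E_\perp=0$, $E_{ii}=0$, and
$$E_{ij}=\frac{\tau\lambda_j\omega_{ij}}{\lambda_i-\lambda_j}\qquad(i\ne j).$$
There is thus a center manifold $A=A(W)$. The equilibrium is stable, asymptotically stable or unstable exactly when it is so for the reduced equation $\dot W=v(W)$ on this manifold (Carr, 1981, chapter 1).

Here $Y=QA\Sigma$ and $R=PRP+QA\Sigma A'Q$. Apply lemma 1 with $M=Q^{-1}$, so that $Z=-PRPQ^{-1}$. Substituting $R=D-v/\kappa$ gives the exact equation
$$\operatorname{sk}\Big[D^{-1}\big(\partial_vA\,A'+\kappa^{-1}(v-PvP)Q^{-1}\big)\Big]=-\operatorname{sk}\big[D^{-1}PDPQ^{-1}\big]. \tag{13}$$
The left side is a linear map of $v$, depending differentiably on $W$. At $W=0$, its $(i,j)$ entry is
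$$\frac{b_{ij}}{\kappa\lambda_i\lambda_j(\lambda_i-\lambda_j)}\,v_{ij}.$$
The map is therefore invertible for small $W$.

*(a)* If $P\equiv0$, then (13) gives $v\equiv0$, and the center manifold consists of equilibria.

*(c)* Let $W=\omega J$, where $J$ exchanges the two coordinates. Then $P=P_eI+P_oJ$ and $Q^{-1}=(Q_eI-Q_oJ)/\det Q$. Also
$$PDP=P_e^2D+P_o^2JDJ+P_eP_o(D_1+D_2)J.$$
The $(1,2)$ entry on the right of (13) is therefore
$$\frac{D_1^2-D_2^2}{D_1D_2\det Q}\,\chi(\omega).$$
Near zero, $\dot\omega$ is thus a positive multiple of the odd function $\chi(\omega)$. This proves (c).

*(b)* Fixing units $4,\dots,p$ at their principal components, with no lateral connections, defines an invariant subsystem. So we may assume $p=3$. Let $P=\alpha W^k+\cdots$ with $\alpha\ne0$. Since $D=\Lambda+O(|W|)$, equation (13) gives
$$\dot\omega_{ij}=\frac{\kappa\alpha^2(\lambda_i-\lambda_j)^2}{b_{ij}}\,(W^k\Lambda W^k)_{ij}+O(|W|^{2k+1}). \tag{14}$$
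Regard the three lateral weights as attached to the edges of a triangle. For an edge $e$, the leading term $\Psi_e$ in (14) is a sum, with positive coefficients, over the walks of length $2k$ joining the ends of $e$.

Consider the cone in which all weights are nonnegative and each is at least $\eta$ times each other. At a nonzero boundary point, we can label the edges $a,b,e$ so that $\omega_a=\eta\omega_b$ and $\eta\omega_b\le\omega_e\le\omega_b$.

One walk joining the ends of $a$ uses $b$ exactly $2k-1$ times and $e$ once. Hence $\Psi_a\ge c\,\omega_b^{2k-1}\omega_e$. Every even walk joining the ends of $b$ uses $e$, because the path formed by $a$ and $b$ is bipartite. Hence $\Psi_b\le C\omega_b^{2k-1}\omega_e$. The constants do not depend on $\eta$. Fixing $\eta<\min(1,c/C)$, we obtain
$$\Psi_a-\eta\Psi_b\ge(c-\eta C)\,\eta\,\omega_b^{2k}>0.$$

In a small ball, this dominates the remainder in (14), so solutions cannot leave the cone while they stay in the ball. Within the cone, $\sum_e\dot\omega_e\ge c'|W|^{2k}$ with $c'>0$. Every nonzero solution starting in the cone therefore leaves the ball, and the equilibrium is unstable. ∎

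## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**, 531–547.

Carr, J. (1981). *Applications of centre manifold theory*. New York: Springer.

Centorrino, V., Bullo, F., & Russo, G. (2025). *Similarity matching networks: Hebbian learning and convergence over multiple time scales*. arXiv:2506.06134.

Chu, M. T., & Driessel, K. R. (1990). The projected gradient method for least squares matrix approximations with spectral constraints. *SIAM Journal on Numerical Analysis*, **27**, 1050–1060.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, **31**, 53–98.

Földiák, P. (1989). Adaptive network for optimal linear feature extraction. In *Proceedings of the International Joint Conference on Neural Networks* (pp. I: 401–405).

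Földiák, P. (1991). Learning invariance from transformation sequences. *Neural Computation*, **3**, 194–200.

Hornik, K., & Kuan, C.-M. (1990). *Convergence analysis of local feature extraction algorithms*. BEBR Faculty Working Paper 90-1717, University of Illinois at Urbana-Champaign.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. New York: Springer.

Leen, T. K. (1991). Dynamics of learning in recurrent feature-discovery networks. In *Advances in Neural Information Processing Systems 3* (pp. 70–76).

Lipshutz, D., & Lipshutz, R. J. (2026). *Global stability of a Hebbian/anti-Hebbian network for principal subspace learning*. arXiv:2601.13170.

Lipshutz, D., Windolf, C., Golkar, S., & Chklovskii, D. B. (2020). *A biologically plausible neural network for slow feature analysis*. arXiv:2010.12644.

Minden, V., Pehlevan, C., & Chklovskii, D. B. (2018). *Biologically plausible online principal component analysis without recurrent neural dynamics*. arXiv:1810.06966.

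Molgedey, L., & Schuster, H. G. (1994). Separation of a mixture of independent signals using time delayed correlations. *Physical Review Letters*, **72**, 3634–3637.

Möller, R. (2020). *Derivation of symmetric PCA learning rules from a novel objective function*. arXiv:2005.11689.

Pehlevan, C., & Chklovskii, D. B. (2015). *Optimization theory of Hebbian/anti-Hebbian networks for PCA and whitening*. arXiv:1511.09468.

Shub, M. (1987). *Global stability of dynamical systems*. New York: Springer.

Strang, W. G. (1962). Eigenvalues of Jordan products. *American Mathematical Monthly*, **69**, 37–40.
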